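# Five Groups Suffice: Sharp Coverage Rates for Bartlett-Corrected Fairness Audits with Typical Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood has been proposed for fairness auditing partly because a Bartlett correction lowers its coverage error to $O(n^{-2})$. That guarantee rests on Cramér's condition, which fails for binary metrics such as statistical parity and predictive parity. We determine how much of it survives. We consider a binary metric, a known target, and $m$ disjoint groups that do not exhaust the population, and we use the population Bartlett factor. For almost every vector of group rates and almost every confidence level, the corrected region has coverage error $O(n^{-2})$ if and only if $m\ge5$. For $m\le4$ the error is at least a constant times $n^{-3(m+1)/8}$ for infinitely many $n$, and we prove an upper bound that matches this up to a factor $n^{\varepsilon}$. For one group we treat every irrational rate. The largest error over an interval of levels then has exponent $(1+1/\iota)/2$, where $\iota\ge2$ is the irrationality exponent of the rate.

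*Keywords:* Empirical likelihood; Cramér's condition; Diophantine approximation; Lower bounds

## 1 Introduction

Predictive models influence decisions in hiring, lending and criminal justice, and an audit must decide from a finite sample whether they treat subpopulations alike. Many common criteria compare rates of a binary event, such as a positive prediction or a false alarm. The reliability of an audit therefore depends on the accuracy of confidence statements about several proportions.

Cherian and Candès (2024) formulated auditing as simultaneous inference on group disparities and used the bootstrap. Tang, Xie, Zeng and Zhu (2026) replaced the bootstrap by the empirical likelihood (EL) of Owen (1988) and proved chi-square limits for certification and flagging. Tang, Xie and Zhu (2026) extended that approach to tolerance hypotheses. These EL results are first order. Among their reasons for choosing EL, Tang, Xie, Zeng and Zhu stress that it is Bartlett correctable, with coverage error $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991). The theorem they cite assumes Cramér's condition, so it does not cover a binary metric.

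Research on discrete data has followed two lines. The first concerns lattice effects. Intervals for one proportion with a fixed number of trials have an oscillating error of order $n^{-1/2}$ (Brown, Cai and DasGupta, 2002). For the multinomial likelihood ratio, Siotani and Fujikoshi (1984) gave an expansion, and Ulyanov and Zubov (2009) and Assylbekov (2010) proved error bounds $O(n^{-1+c})$ with $c>0$ depending on the dimension. Such bounds are too large to detect a Bartlett correction, whose value for discrete data was questioned by Frydenberg and Jensen (1989). Götze and van Zwet (2006) obtained an expansion for a self-normalized lattice sum, the closest relative we know of a proportion with a random denominator.

The second line shows that irrational parameters can smooth the law of a discrete sum (Decrouez and Hall, 2013; Angst and Poly, 2017; Bobkov, 2018; Dolgopyat and Fernando, 2023). We take from it the idea of studying typical parameters. Those results concern linear statistics, whereas the EL ratio of an audit is a nonlinear function of lattice counts. To our knowledge, neither line determines its coverage error.

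The feature of an audit that decides the answer is that the group sizes are random. Under the conditions listed in the abstract, our contributions are as follows.

- **A lower bound.** With $m\le4$ groups, for almost all rates and levels, the corrected region has error at least a constant times $n^{-3(m+1)/8}$ infinitely often.
- **A matching upper bound.** For almost all rates and levels the error is $O(n^{-3(m+1)/8+\varepsilon}+n^{-2})$. For $m\ge5$ and almost all rates, it is $O(n^{-2})$ at every level.
- **An exact law for one group.** For every irrational rate we find the exponent of the largest error over an interval of levels.

Section 2 gives the setup. Sections 3 and 4 state the results for certification and flagging, and Section 5 concludes. All proofs are in the Supplemental Material.

## 2 The setup

The auditor observes a sample $(X_i,Y_i)$, $1\le i\le n$, and evaluates a rule $h$ through a metric $M=M(h(X),Y)$.

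**Definition 1** (Cherian and Candès, 2024). The disparity of a group $G$ from a target $\theta_P$ is $\epsilon_G=\mathbb E[M\mid G]-\theta_P$.

For groups $G_1,\dots,G_m$, write
$$w_j=\mathbb P(G_j),\qquad \mu_j=\mathbb E[M\mid G_j],\qquad \sigma_j^2=\mu_j(1-\mu_j).$$
Let $N_j$ be the number of observations in $G_j$ and $S_j$ the sum of their metrics. The vector of true disparities is $\boldsymbol\epsilon^*$.

**Notation.** The $\chi^2_m$ distribution function and density are $F_m$ and $f_m$. We put
$$\mathrm{KL}(p,\mu)=p\log\frac p\mu+(1-p)\log\frac{1-p}{1-\mu}.$$
For real $u$, $e(u)=e^{2\pi iu}$ and $\|u\|$ is the distance to the nearest integer. "Almost every" refers to Lebesgue measure, with $m$ and $w$ fixed.

The irrationality exponent $\iota(\mu)\in[2,\infty]$ of an irrational $\mu$ is the supremum of all $\kappa$ such that $|\mu-a/q|\le q^{-\kappa}$ for infinitely many fractions $a/q$. It equals $2$ for almost every $\mu$ (Khinchin, 1964).

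## 3 Model fairness certification

### 3.1 EL certification and its Bartlett factor

The statistic of Tang, Xie, Zeng and Zhu (2026) is
$$\ell_{EL}(\boldsymbol\epsilon)=-2\sup\sum_{i=1}^n\log(np_i),$$
where the supremum is over probability vectors with $\sum_ip_i(M_i-\theta_P-\epsilon_{G_j})\mathbf 1_{G_j}(X_i,Y_i)=0$ for all $j$. We use the following conditions.

- **C1.** The observations are independent and identically distributed, and $\theta_P$ is known.
- **C2.** $M\in\{0,1\}$, and $0<\mu_j<1$ for all $j$.
- **C3.** The groups are disjoint, every $w_j>0$, and $w_0:=1-\sum_jw_j>0$.

**Remark 1.** The condition $w_0>0$ holds for predictive parity and equal opportunity, where the groups lie inside $\{h(X)=1\}$ or $\{Y=1\}$. It also holds when some subpopulation is not audited.

Suppose that $0<S_j<N_j$ for all $j$, which fails with exponentially small probability. The optimal weights give $G_j$ total mass $N_j/n$, of which a share $\mu_j$ is spread evenly over its successes and the rest over its failures. Hence
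$$\ell_{EL}(\boldsymbol\epsilon^*)=\Lambda:=\sum_{j=1}^m2N_j\,\mathrm{KL}(S_j/N_j,\mu_j).$$
The usual Bartlett factor is $1+B/n$, where
$$B=\frac1m\sum_{j=1}^m\frac{\beta_j}{w_j},\qquad \beta_j=\frac{1-\sigma_j^2}{6\sigma_j^2}.$$
At the critical value $x>0$, the coverage error of the corrected region is
$$\Delta_n(\mu,x)=\mathbb P\{\ell_{EL}(\boldsymbol\epsilon^*)\le x(1+B/n)\}-F_m(x).$$

### 3.2 Coverage error

Put $\gamma_m=3(m+1)/8$.

**Theorem 1.** *Suppose that C1–C3 hold. For almost every $(\mu,x)\in(0,1)^m\times(0,\infty)$ and every $\varepsilon>0$,*
$$\Delta_n(\mu,x)=O(n^{-\gamma_m+\varepsilon}+n^{-2}).$$
*If $m=1$ or $m\ge5$, then for almost every $\mu$ this holds uniformly for $x$ in compact subsets of $(0,\infty)$.*

The exponent $\gamma_m$ cannot be increased when it is less than $2$.

**Theorem 2.** *Suppose that C1–C3 hold and $m\le4$. For almost every $(\mu,x)$,*
$$\limsup_{n\to\infty}n^{\gamma_m}|\Delta_n(\mu,x)|>0.$$
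*If $m=1$, then for almost every $\mu$ this holds at every $x>0$.*

**Corollary 1.** *Suppose that C1–C3 hold. For almost every $(\mu,x)$, the corrected error is $O(n^{-2})$ if and only if $m\ge5$. The uncorrected error is $-Bxf_m(x)/n+o(1/n)$ if $m\ge2$, and it obeys the bounds of Theorems 1 and 2 if $m=1$.*

The table lists the typical value of $-\limsup_n\log|\text{error}|/\log n$.

| Number of groups | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Uncorrected | $3/4$ | $1$ | $1$ | $1$ | $1$ |
| Corrected | $3/4$ | $9/8$ | $3/2$ | $15/8$ | $\ge2$ |

**Remark 2.** The exponent has a geometric explanation. Given $N_1=N$, the largest accepted value of $S_1$ is about $\mu_1N+\sigma_1\sqrt{xN}$. Randomness in $N$ usually averages out the rounding of this endpoint. However, its slope $\mu_1+\sigma_1\sqrt x/(2\sqrt N)$ drifts with $n$ and passes through fractions $a/q$ with $q$ of order about $n^{1/4}$. At those sample sizes a lattice of standardized mesh $1/(q\sqrt n)\approx n^{-3/4}$ survives. The Fourier transform of an $m$-dimensional ball raises this mesh to the power $(m+1)/2$.

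## 4 Flagging performance disparities

To flag a single group, one tests $H_0:\epsilon_G=\epsilon_0$ by referring $\ell_{EL}(\epsilon_0)$ to $\chi^2_1$. This is the case $m=1$ with $\mu=\theta_P+\epsilon_0$. Here every irrational rate can be treated.

**Theorem 3.** *Suppose that C1–C3 hold, $m=1$, and $\mu$ is irrational. For every compact interval $J\subset(0,\infty)$ of positive length,*
$$\limsup_{n\to\infty}\frac{\log\sup_{x\in J}|\Delta_n(\mu,x)|}{\log n}=-\frac12\Big(1+\frac1{\iota(\mu)}\Big).$$
*Moreover, for any functions $H_n$ with uniformly bounded Lipschitz constants on $J$,*
$$\limsup_{n\to\infty}n^{3/4}\sup_{x\in J}\big|\mathbb P\{\ell_{EL}(\boldsymbol\epsilon^*)\le x\}-H_n(x)\big|>0.$$

Thus, for an irrational rate, no Lipschitz recalibration of the single-group $p$-value is accurate to $o(n^{-3/4})$ over an interval of levels.

## 5 Concluding remarks

For typical binary audits satisfying C1–C3, the Bartlett correction improves the order of the error from two groups on and reaches its classical accuracy from five groups on.

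The results are asymptotic and have limits. For $m\ge2$ they say nothing about a particular null set of rates, such as the set where all groups have the same rate. For $2\le m\le4$ they hold at almost every level, and we have not shown that a prescribed level is typical. We do not treat partitions of the whole population, overlapping groups, or an estimated target or Bartlett factor.

---

# SUPPLEMENTAL MATERIAL

## A Proof of Theorems in Section 3

We split the distribution function of $\Lambda$ into a smooth part, low frequencies and high frequencies. The low frequencies are treated by Poisson summation, as in the lattice point work of Hlawka (1950) and Herz (1962). The high frequencies are averaged over $\mu$, in the spirit of Kendall (1948).

### A.1 Preliminaries

Fix compact intervals $I\subset(0,1)$ and $J\subset(0,\infty)$. It suffices to work with $\mu\in I^m$ and $x\in J$. Bounds in $y$ are uniform on a compact neighborhood of $J$ in $(0,\infty)$. The symbol $y_n$ denotes either $x$ or $x(1+B/n)$.

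Throughout, $\nu$ is a power of $2$ and $\nu\le n\le4\nu$. We write $U\prec V$ if $|U|=O(\nu^\varepsilon V)$ for every $\varepsilon>0$. A quantity is *negligible* if it is $O(\nu^{-A})$, where $A$ may be chosen arbitrarily large.

We use nonstationary and stationary phase with parameters (Hörmander, 1990, Theorems 7.7.1, 7.7.5 and 7.7.6), and the following two standard facts.

**(F1)** Let $\Phi(r)=\omega\cdot r+\Phi_1(r)$, with $|\omega|\asymp1$ and $\Phi_1$ small in $C^2$. Let $a$ and $\Phi$ have bounded derivatives of each order in $r$ and in any parameters. Then, for each $A$ and $\lambda\ge1$,
$$\int_{|r|^2\le y}a(r)\,e(-\lambda\Phi(r))\,dr=\lambda^{-(m+1)/2}\sum_\pm a_\pm\, e(-\lambda\Phi_\pm)+O(\lambda^{-A}).$$
Here $\Phi_+$ and $\Phi_-$ are the maximum and minimum of $\Phi$ on the sphere $|r|^2=y$. The $a_\pm$ have bounded derivatives in the parameters, and
$$a_\pm=\frac{y^{(m-1)/4}}{2\pi|\omega|^{(m+1)/2}}\;a\Big(\pm\frac{\sqrt y\,\omega}{|\omega|}\Big)\,e\Big(\pm\frac{m+1}8\Big)+O(\lambda^{-1}+\|\Phi_1\|_{C^2}).$$
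This follows from repeated use of the divergence theorem and stationary phase at the two critical points on the sphere.

**(F2)** Suppose that $\Phi'(u)=(P+Qu)\omega(u)$ on a bounded interval, where $|\omega|\asymp1$ and $\omega'=O(1)$. Then
$$\int a\,e^{i\Phi}=O\big(|Q|^{-1/2}(\sup|a|+\operatorname{Var}a)\big),$$
where $\operatorname{Var}$ is total variation. To see this, remove the points within $|Q|^{-1/2}$ of $-P/Q$ and integrate by parts.

**Smooth extensions.** Extend the binomial mass to real $S,N$ by the gamma function. Multiply it by $\zeta(S/N)$, where $\zeta\in C_c^\infty(0,1)$ takes values in $[0,1]$ and equals $1$ on a neighborhood of $I$, and call the result $b(S,N)$. With $p=S/N$, Stirling's formula gives
$$b(S,N)=\frac{\zeta(p)\,e^{-N\mathrm{KL}(p,\mu)}}{\sqrt{2\pi Np(1-p)}}\exp\Big\{\frac{1-1/(p(1-p))}{12N}+O(N^{-3})\Big\}.\tag{A.1}$$
The remainder is free of $\mu$ and may be differentiated in $p$ and $\log N$. A subscript $j$ indicates that $\mu=\mu_j$.

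Likewise, let $W_n(N)$ be the multinomial mass of $N=(N_1,\dots,N_m)$, multiplied by a smooth cutoff that confines $N/n$ to a small neighborhood of $w$. Since $w_0>0$, Stirling's formula shows that $n^{m/2}W_n(nw+\sqrt n\,v)$ is bounded in the Schwartz space as a function of $v$.

Define
$$C_n(y)=\sum_NW_n(N)\sum_{S\in\mathbb Z^m}\mathbf 1\{\Lambda\le y\}\prod_jb_j(S_j,N_j).$$
This differs negligibly from $\mathbb P\{\ell_{EL}(\boldsymbol\epsilon^*)\le y\}$. Let $C_n^0$ be the same expression with the sum over $S$ replaced by an integral, and put $D_n=C_n-C_n^0$.

For one group, let $r$ be the signed root of $2N\,\mathrm{KL}(S/N,\mu)$. For bounded $r$ its inverse is
$$S=s(r,N)=\mu N+\sigma\sqrt N\,r+R(r,N^{-1/2}),\tag{A.2}$$
with $R$ analytic. Put $\rho(r,N)=b(s(r,N),N)\,\partial_rs(r,N)$.

**Lemma A.1.** $C_n^0(y)=F_m(y)-Byf_m(y)/n+O(n^{-2})$.

*Proof.* Write $p=\sin^2(\tau/2)$, $\mu=\sin^2(\tau_0/2)$ and $u=r/\sqrt N$. By (A.1), $\rho$ equals $\phi(r)\,\tau'(u)$ times the last exponential in (A.1), where $\phi$ is the normal density.

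Put $\delta=\tau-\tau_0$ and $c=\cot\tau_0$, so that $c^2=1/(4\sigma^2)-1$. From $d\,\mathrm{KL}/d\tau=\sin\tau\int_{\tau_0}^\tau\csc$ we get
$$u^2=\delta^2+\frac c3\,\delta^3-\frac{c^2+2}{12}\,\delta^4+O(\delta^5).$$
By Lagrange inversion, the coefficient of $u^2$ in $\tau'(u)$ is $c^2/3+1/4=\beta/2$. Also $(1-\sigma^{-2})/12=-\beta/2$. The terms of order $N^{-1/2}$ and $N^{-3/2}$ in $\rho$ are odd in $r$, so its even part is
$$\phi(r)\Big\{1+\frac{\beta(r^2-1)}{2N}+O(N^{-2})\Big\}.$$
Only even parts contribute to an integral over a centered ball. The lemma now follows from
$$\int_{|r|^2\le y}(r_j^2-1)\prod_i\phi(r_i)\,dr=-\frac{2yf_m(y)}m,\qquad \sum_N\frac{W_n(N)}{N_j}=\frac1{nw_j}+O(n^{-2}).\qquad\square$$

### A.2 Low frequencies

Choose a real kernel $K\in C_c^\infty(-1,1)$ with integral $1$, and a scale $T$, as follows.

- If $m=1$, take $K\ge0$ and $T=\nu^{0.8}$.
- If $m\ge2$, take $K$ with vanishing moments of orders $1,\dots,10m$, and $T=\nu^{0.9}$.

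For a function $H$, write $H^T(y)=\int H(y-z/T)K(z)\,dz$. For $k\in\mathbb Z^m$, let $|k|=\max_j|k_j|$ and
$$J_k(y)=\sum_NW_n(N)\int_{|r|^2\le y}\prod_j\rho_j(r_j,N_j)\;e\Big(-\sum_jk_js_j(r_j,N_j)\Big)dr.$$

Poisson summation in $S$ gives $D_n^T=\sum_{k\ne0}J_k^T$. Each $S$-derivative of the smoothed integrand costs a factor $O(T/\sqrt n)$. The terms with $|k|>k_{\max}:=\nu^{0.01}T/\sqrt\nu$ therefore have a negligible sum.

Call $k$ *axial* if it has exactly one nonzero coordinate. Let $A_n$ and $A_n'$ be the sums of $J_k$ over the axial and the nonaxial $k$ with $0<|k|\le k_{\max}$. Then
$$D_n^T=A_n^T+(A_n')^T+\text{negligible}.\tag{A.3}$$

Put $\eta=\sqrt y/(2\sqrt n)$ and
$$\xi_j^\pm(k)=k_j\mu_j\pm\eta\,\frac{k_j^2\sigma_j^2}{(\sum_iw_ik_i^2\sigma_i^2)^{1/2}}.$$

**Lemma A.2.** *For $0<|k|\le\sqrt n$ and each $A$, we have $J_k=J_k^++J_k^-$ up to a negligible term, where*
$$|J_k^\pm|\le C_A(\sqrt n|k|)^{-(m+1)/2}\big(1+\sqrt n\max_j\|\xi_j^\pm(k)\|\big)^{-A}.\tag{A.4}$$
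*If $k=(l,0,\dots,0)$ with $l>0$, then for a continuous function $c(y)>0$,*
$$J_k^+(y)=\frac{c(y)\,e\big(\frac{m+1}8\big)}{(l\sqrt n)^{(m+1)/2}}\Big\{\sum_NW_n(N)\,e\big(-l\,s_1(\sqrt y,N_1)\big)+O(n^{-1/2})\Big\}.\tag{A.5}$$

*Proof.* Factor out $e(-\sum_jk_j\mu_jN_j)$ and apply (F1) with $\lambda=\sqrt n|k|$ and parameter $N/n$. By (A.2), $\Phi_1=O(n^{-1/2})$ with all its derivatives. Hence
$$\lambda\Phi_\pm=\pm\Big(y\sum_jk_j^2\sigma_j^2N_j\Big)^{1/2}+|k|R_\pm(N/n),$$
where $R_\pm$ has bounded derivatives.

Put $N=nw+\sqrt n\,v$ and linearize the square root at $v=0$. The linear part of the total phase is $-\sum_j\xi_j^\pm N_j$. Since $|k|\le\sqrt n$, every $v$-derivative of the remaining phase is $O(1+|v|)$. Therefore
$$J_k^\pm=\lambda^{-(m+1)/2}n^{-m/2}\sum_NV_\pm(v)\,e(-\xi^\pm\cdot N),$$
with $V_\pm$ bounded in the Schwartz space. Poisson summation in $N$ gives (A.4).

For $k=(l,0,\dots,0)$ the maximum on the sphere is attained exactly at $(\sqrt y,0,\dots,0)$. The formula for $a_+$ in (F1) then gives (A.5). $\square$

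**Lemma A.3.** *(i) If all $\mu_j$ are irrational and $\iota=\max_j\iota(\mu_j)$, then*
$$\sup_y|A_n(y)|\prec n^{-(m+1)(1+1/\iota)/4}.$$
*(ii) If $m\ge2$, then for almost every $\mu$,*
$$\sup_y|A_n'(y)|\prec n^{-\gamma_m-0.01}.$$

*Proof.* Fix a small $\varepsilon>0$ and put $\delta=\nu^{-1/2+\varepsilon}$. Call $(k,\pm)$ *resonant* if $\max_j\|\xi_j^\pm(k)\|\le\delta$. By (A.4), all other terms are negligible.

(i) Since $J_{-k}=\overline{J_k}$, it suffices to consider $k_j=l>0$. Fix $j$, $\eta$ and the sign. The resonant $l$ lie in the set
$$\{l\in\mathbb Z:\ \|l(\mu_j\pm\eta\sigma_j/\sqrt{w_j})\|\le\delta\},$$
which contains $0$. If two of its elements differ by $u\ge1$, then $\|u\mu_j\|\le2\delta+Cu\nu^{-1/2}=O(u\delta)$.

When $\iota<\infty$ we also have $\|u\mu_j\|\ge cu^{1-\iota-\varepsilon}$, so $u\ge c'\delta^{-1/(\iota+\varepsilon)}$. When $\iota=\infty$ we use only $u\ge1$. Summing (A.4) over a set with this spacing proves (i).

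(ii) Fix $k$ with $s\ge2$ nonzero coordinates and, say, $|k_1|=|k|\le\nu^{0.41}$. Let $E_k$ be the set of $\mu\in I^m$ for which $k$ is resonant for some sign, some $y$ and some $n\in[\nu,4\nu]$.

On $E_k$ we have
$$\|k_1\mu_1\|=O(|k|\delta)=o(1),\tag{A.6}$$
which confines $\mu_1$ to a set of measure $O(|k|\delta)$. Let $\langle k_1\mu_1\rangle$ be $k_1\mu_1$ minus its nearest integer. Eliminating $\eta$ between the first and the $j$th resonance conditions gives
$$\Big\|k_j\mu_j-\frac{k_j^2\sigma_j^2}{k_1^2\sigma_1^2}\langle k_1\mu_1\rangle\Big\|=O(\delta).$$
For fixed $\mu_1$, the expression inside the norm depends only on $\mu_j$ and has derivative $k_j+o(1)$. If $k_j\ne0$, this confines $\mu_j$ to a set of measure $O(\delta)$. Thus $E_k$ has measure $O(|k|\delta^s)$.

If $\iota=2$, then (A.6) forces $|k|\ge\nu^{1/4-\varepsilon}$ for large $\nu$. It remains to consider the dyadic ranges $|k|\asymp\nu^{1/4}X$ with $\nu^{-\varepsilon}\le X\le\nu^{0.16}$. Since $|k|\delta=o(1)$, the terms with $s=2$ dominate in each range, and
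$$\int\sum_k(\sqrt\nu|k|)^{-(m+1)/2}\,\mathbf 1_{E_k}\,d\mu=O\big(\nu^{-\gamma_m-1/4+2\varepsilon}X^{(5-m)/2}\big)=O\big(\nu^{-\gamma_m-0.01+C\varepsilon}\big).$$
Markov's inequality and the Borel–Cantelli lemma over dyadic $\nu$ and $X$ complete the proof. $\square$

### A.3 High frequencies

For one group, define
$$g_N(t,\mu)=\sum_Sb(S,N)\,e^{2itN\mathrm{KL}(S/N,\mu)},$$
and let $g_N^0$ be the corresponding integral over $S$.

**Lemma A.4.** *Let $c(N)$ be weights that do not depend on $\mu$, satisfy $|c(N)|\le\nu^{-m/2}$, and are supported in a box of side $O(\sqrt\nu\log\nu)$ on which every $N_j\asymp\nu$. Uniformly in $t\ge\nu^{3/4}$,*
$$\int_{I^m}\Big|\sum_Nc(N)\Big\{\prod_jg_{N_j}(t,\mu_j)-\prod_jg^0_{N_j}(t,\mu_j)\Big\}\Big|^2d\mu\prec\frac1\nu\Big(\frac1\nu+\frac1t\Big)^{m-1}.$$

*Proof.* Take a smooth $\chi\ge\mathbf 1_I$ supported in the interior of $\{\zeta=1\}$. For a family $h=(h_N)$ indexed by one side of the box, put
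$$\Gamma(h)=\sum_{N,N'}\Big|\int\chi\,h_N\overline{h_{N'}}\,d\mu\Big|.$$
Expanding the square gives
$$\int_{I^m}\Big|\sum_Nc(N)\prod_jh^{(j)}_{N_j}(\mu_j)\Big|^2d\mu\le\nu^{-m}\prod_j\Gamma(h^{(j)}).$$
Stationary phase gives $g_N^0=O(t^{-1/2})$, so $\Gamma(g^0)\prec\nu/t$. We will show that
$$\Gamma(g-g^0)\prec1\quad(t\le\nu^{3/2}),\qquad\qquad\Gamma(g)\prec1\quad(t\ge\nu^{3/2}).$$
These bounds imply the lemma. In the first range, expand $\prod g-\prod g^0$ into products with at least one factor $g-g^0$. In the second range, bound the two products separately.

*The range $t\le\nu^{3/2}$.* Apply Poisson summation to $g_N$ and substitute $S=\mu N+\sqrt N\,z$. By (A.1), the amplitude $\sqrt N\,b$ and its $\mu$-derivatives are bounded in the Schwartz space in $z$. The $k$th phase is $2tN\,\mathrm{KL}-2\pi kS$. Its second $z$-derivative is of order $t$, and its higher derivatives are $O(t)$.

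The terms with $|k|>\nu^{\varepsilon}t/\sqrt\nu$ have a negligible sum, by nonstationary phase and the Gaussian decay of the amplitude. For the other terms put $c_k=e^{\pi k/t}-1$, so that $|c_k|\asymp|k|/t$. The stationary point is $S/N=\mu(1+c_k)/(1+\mu c_k)$, and stationary phase gives
$$g_N-g_N^0=t^{-1/2}\sum_{0<|k|\le\nu^\varepsilon t/\sqrt\nu}a_{N,k}(\mu)\,e^{-2itN\log(1+\mu c_k)}+\text{negligible}.$$
The $a_{N,k}$ have bounded $\mu$-derivatives of each order. Indeed, the stationary $z$ is $\sqrt Nc_k$ times a smooth positive function of $\mu$, and the decay of the amplitude absorbs its powers.

In the inner product of the terms $(N,k)$ and $(N',k')$, the phase has $\mu$-derivative
$$-\frac{2(P+Q\mu)}{(1+\mu c_k)(1+\mu c_{k'})},\qquad P=t(Nc_k-N'c_{k'}),\quad Q=t(N-N')c_kc_{k'}.$$
Here $|Q|\asymp|N-N'|\,|kk'|/t\prec|k|$. The inner product is negligible if $|P|>2|Q|+\nu^\varepsilon$, so we may assume that $P\prec|k|$.

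Fix $(N,k)$ and put $u=|k-k'|$. Since $P=tN'(c_k-c_{k'})+t(N-N')c_k$,
$$\nu u\prec|k|\,(1+|N-N'|).\tag{A.7}$$
In particular $u\prec|k|/\sqrt\nu$ and $|k'|\asymp|k|$. A unit change in $N'$ changes $P$ by an amount of order $|k|$, so each $k'$ admits $\prec1$ values of $N'$.

There are $\prec1$ pairs $(N',k')$ with $k'=k$. The same is true of pairs with $N'=N$, by (A.7) and $|k|\prec\nu$. For the remaining pairs, (A.7) gives $1/|Q|\prec t/(\nu u|k|)$. By (F2), their inner products have total size
$$\prec\sum_{1\le u\prec|k|/\sqrt\nu}\Big(\frac t{\nu u|k|}\Big)^{1/2}\prec\Big(\frac t{\nu^{3/2}}\Big)^{1/2}\le1.$$
There are $\prec t$ choices of $(N,k)$, and the common prefactor is $1/t$. Hence $\Gamma(g-g^0)\prec1$.

*The range $t\ge\nu^{3/2}$.* Expand $g_N\overline{g_{N'}}$ directly as a sum over $S,S'$. The phase has $\mu$-derivative
$$-\frac{2t\{S-S'-\mu(N-N')\}}{\mu(1-\mu)}.$$
The product $b(S,N)\,b(S',N')$ is unimodal in $\mu$ and is $O(1/\nu)$. It is smooth on the scale $\nu^{-1/2}$ and negligible unless $\mu-S/N\prec\nu^{-1/2}$.

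If $N'=N$, the terms with $S'\ne S$ are negligible by nonstationary phase, and the others sum to $O(\nu^{-1/2})$.

If $N'\ne N$, a term is negligible unless $S-S'-(S/N)(N-N')\prec1$. This leaves $\prec1$ values of $S'$ for each of the $O(\nu)$ values of $S$. By (F2), each remaining integral is $O(\nu^{-1}(t|N-N'|)^{-1/2})$.

Summing over $N'$ and $N$ gives $\Gamma(g)\prec\sqrt\nu\,(\nu^{-1/2}+\nu^{1/4}t^{-1/2})\prec1$. $\square$

For the next lemma, let $\widetilde H$ denote the smoothing of $H$ at scale $\nu^{-3}$ by an even probability density $K_1\in C_c^\infty(-1,1)$.

**Lemma A.5.** *(i) If $m\ge2$, then for almost every $(\mu,x)$,*
$$(D_n-D_n^T)(y_n)\prec n^{-\gamma_m-1/40}.$$
*(ii) If $m\ge5$, then for almost every $\mu$,*
$$\sup_y|\widetilde D_n(y)-D_n^T(y)|\prec n^{-2.05}.$$

*Proof.* We use a discrete form of Gallagher's (1967) inequality,
$$\max_{\nu\le n\le4\nu}|z_n|^2\le|z_\nu|^2+\sum_{\nu\le n<4\nu}|z_{n+1}-z_n|\,(|z_n|+|z_{n+1}|).$$
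By Cauchy–Schwarz, in any $L^2$ space,
$$\|z_n\|_2\prec U\ \text{ and }\ \|z_{n+1}-z_n\|_2\prec\nu^{-1/2}U\quad\Longrightarrow\quad\big\|\max_n|z_n|\big\|_2\prec\nu^{1/4}U.\tag{A.8}$$

Let $\varphi_n(t)=\int e^{ity}\,dD_n(y)$. Outside a box of side $O(\sqrt\nu\log\nu)$, the weights $W_n$ and $W_{n+1}$ have negligible mass. Inside it, $W_n=O(\nu^{-m/2})$ and
$$\frac{W_{n+1}(N)}{W_n(N)}=\frac{(n+1)w_0}{n+1-\sum_jN_j}=1+O(\nu^{-1/2}\log\nu).$$
Thus Lemma A.4 bounds $\int|\varphi_n|^2d\mu$. It also bounds $\int|\varphi_{n+1}-\varphi_n|^2d\mu$, with an extra factor $1/\nu$.

(i) We have $|1-\widehat K(t/T)|\le C\min(1,|t/T|^{10m})$. Use Lemma A.4 for $|t|\ge\nu^{3/4}$ and $\varphi_n=O(1)$ otherwise. For all $t$ this gives
$$\int|1-\widehat K(t/T)|^2|\varphi_n(t)|^2d\mu\prec\nu^{-1}T^{1-m}\min(1,t^2/T^2).\tag{A.9}$$
The same holds for $\varphi_{n+1}-\varphi_n$ with an extra factor $1/\nu$.

Put $Z_n=D_n-D_n^T$ and $U^2=\nu^{-1}T^{-m}$. Since $|\widehat Z_n(t)|=|1-\widehat K(t/T)|\,|\varphi_n(t)|/|t|$, Plancherel's theorem gives, in $L^2(d\mu\,dy)$,
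$$\|Z_n\|_2\prec U,\qquad\|Z_{n+1}-Z_n\|_2\prec\nu^{-1/2}U.$$

We must also allow for $y_{n+1}-y_n=O(\nu^{-2})$. Split $Z_n$ at frequency $\nu^2$, and bound the increment of the lower part by its derivative. By (A.9),
$$\iint_{I^m\times J}|Z_n(y_{n+1})-Z_n(y_n)|^2\,d\mu\,dx\le C\iint\min(1,t^2\nu^{-4})\,|\widehat Z_n|^2\,d\mu\,dt\prec\nu^{-3}T^{1-m}\le\frac{U^2}\nu.$$
So (A.8) applies to $z_n=Z_n(y_n)$ in $L^2(I^m\times J)$, and it yields
$$\big\|\max_n|z_n|\big\|_2\prec\nu^{-1/4-9m/20}\le\nu^{-\gamma_m-1/40}.$$
Chebyshev's inequality and the Borel–Cantelli lemma over dyadic $\nu$ prove (i).

(ii) By Fourier inversion,
$$\max_n\sup_y|\widetilde D_n-D_n^T|\le\int_0^\infty\big|\widehat K_1(t/\nu^3)-\widehat K(t/T)\big|\,\max_n|\varphi_n(t)|\,\frac{dt}t.$$
The multiplier is $O((t/T)^{10m}+t^2\nu^{-6})$ for $t\le T$, and $O(\min(1,\nu^3/t))$ for $t\ge T$. The range $t\le\nu^{3/4}$ and the term $t^2\nu^{-6}$ together contribute $O(\nu^{-4})$.

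For $t\ge\nu^{3/4}$, Lemma A.4 and (A.8) give
$$\big\|\max_n|\varphi_n(t)|\big\|_{L^2(I^m)}\prec\nu^{-1/4}(\nu^{-1}+t^{-1})^{(m-1)/2}.$$
By Minkowski's inequality, the rest of the integral has $L^2(I^m)$ norm $\prec\nu^{-1/4}T^{-(m-1)/2}\le\nu^{-2.05}$. We conclude as in (i). $\square$

### A.4 Proof of Theorem 1

For almost every $\mu$, Lemma A.3(i) gives $\sup_y|A_n|\prec n^{-\gamma_m}$. By Lemma A.1,
$$C_n^0(x(1+B/n))=F_m(x)+O(n^{-2}).$$

Let $m=1$. Since $K\ge0$ and $C_n$ is nondecreasing, $C_n^T(y-1/T)\le C_n(y)\le C_n^T(y+1/T)$. With (A.3) and Lemma A.1 this gives, for every $\mu$ and uniformly in $x\in J$,
$$A_n^T(y_n-1/T)-O(1/T)\le C_n(y_n)-F_1(x)\le A_n^T(y_n+1/T)+O(1/T).\tag{A.10}$$
The assertion follows because $T=\nu^{0.8}$.

Let $m\ge2$. By (A.3) and Lemmas A.3(ii) and A.5(i), for almost every $(\mu,x)$,
$$C_n(y_n)=C_n^0(y_n)+A_n^T(y_n)+O(n^{-\gamma_m-1/200}).\tag{A.11}$$
This proves the first assertion.

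Finally, let $m\ge5$, so that $\gamma_m>2$. By (A.3) and Lemmas A.1, A.3 and A.5(ii), for almost every $\mu$ and uniformly in $y$,
$$\widetilde C_n(y)=F_m(y)-Byf_m(y)/n+O(n^{-2}).$$
The inequalities $\widetilde C_n(y-\nu^{-3})\le C_n(y)\le\widetilde C_n(y+\nu^{-3})$ transfer this expansion to $C_n$. $\square$

### A.5 Proof of Theorem 2

Assume that $\iota(\mu_1)=2$. Let $a/q$ run through the continued fraction convergents of $\mu_1$ that exceed $\mu_1$, and put
$$d=\frac aq-\mu_1,\qquad\eta_*=\frac{d\sqrt{w_1}}{\sigma_1},\qquad\alpha_j^\pm=\mu_j\pm\frac{\eta_*\sigma_j}{\sqrt{w_j}}.$$
Then $d\le q^{-2}$, $d=q^{-2+o(1)}$ and $\alpha_1^+=a/q$.

*Step 1: the other slopes do not resonate.* We claim that for almost every $\mu$ and all large such $q$,
$$\|l\alpha_j^\pm\|>q^{-1.8}\qquad\text{for }1\le l\le q^{1.7}\text{ and }(j,\pm)\ne(1,+).\tag{A.12}$$

For $j\ge2$, fix $\mu_1$. The map $\mu_j\mapsto\alpha_j^\pm$ has derivative $1+o(1)$, so (A.12) fails on a set of $\mu_j$ of measure $O(q^{-0.1})$. This is summable, because denominators of convergents grow geometrically.

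It remains to treat $\alpha_1^-=2\mu_1-a/q$, which lies in $[a/q-2q^{-2},\,a/q]$. As $a/q$ ranges over all reduced fractions with $Q\le q<2Q$, these intervals have bounded overlap, since the fractions are $1/(4Q^2)$-separated. The set of $\alpha\in[-1,1]$ with $\|l\alpha\|\le Q^{-1.8}$ for some $1\le l\le(2Q)^{1.7}$ has measure $O(Q^{-0.1})$. The same bound therefore holds for the set of $\mu_1$ that violate (A.12) for some such fraction. This is summable over dyadic $Q$, and the Borel–Cantelli lemma proves the claim. The exceptional set does not depend on $x$.

*Step 2: choice of sample sizes.* Put $n_*=x/(4\eta_*^2)$ and $L=n_*^{3/4}q^{-1/2}$. Then
$$n_*=q^{4+o(1)},\qquad q=O(n_*^{1/4}),\qquad L=n_*^{5/8+o(1)}.$$
Choose $\nu\le n_*<2\nu$. We consider $n\in[n_*,n_*+CL]$, for a large constant $C$, and $y=x+O(1/T)$.

For these values, $|\eta-\eta_*|\le n^{-7/8+o(1)}$ and $k_{\max}\le\nu^{0.41}\le q^{1.7}$. Hence $k_{\max}|\eta-\eta_*|=o(q^{-1.8})$. Also $\sqrt n\,q^{-1.8}\ge n^{0.04}$ for large $q$. By (A.4) and (A.12), among the axial terms with a positive coordinate only the terms $J^+_{(l,0,\dots,0)}$ can matter. These too are negligible unless $q$ divides $l$, since otherwise $\|la/q\|\ge1/q$. Thus
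$$A_n(y)=2\operatorname{Re}\sum_{1\le h\le k_{\max}/q}J^+_{(hq,0,\dots,0)}(y)+\text{negligible}.\tag{A.13}$$

*Step 3: choice of phase.* Define $f(y,N)=q\,s_1(\sqrt y,N)-aN$. For integer $N$ we have $e(-hq\,s_1(\sqrt y,N))=e(-hf(y,N))$. By (A.2),
$$\partial_yf\asymp q\sqrt n,\qquad\partial_Nf=q\Big\{\frac{\sigma_1\sqrt y}{2\sqrt N}-d+O(n^{-3/2})\Big\}.\tag{A.14}$$

By the choice of $n_*$, we have $\sigma_1\sqrt x/(2\sqrt{n_*w_1})=d$. So at $y=x$ and $N=n_*w_1+z$ with $z=O(L)$,
$$\partial_Nf=-(c_0+o(1))\,z/L^2+O(L^{-2})$$
for a constant $c_0>0$. If $C$ is large, $f(x,nw_1)$ therefore decreases by more than $1$ over our range of $n$, in steps of size $O(1/L)$. For any fixed $\vartheta\in(0,1)$ we can thus choose $n$ with $f(x,nw_1)\equiv\vartheta+o(1)\pmod1$.

For $y=x+O(1/T)$, (A.14) gives $f(y,nw_1)-f(x,nw_1)=O(q\sqrt n/T)=o(1)$. It also gives $\partial_Nf(y,N)=O(1/L)$ for $|N-nw_1|\le L$. Consequently
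$$\sum_NW_n(N)\,e(-hf(y,N_1))=e(-hf(y,nw_1))+O(h\sqrt n/L),\tag{A.15}$$
where $\sqrt n/L=n^{-1/8+o(1)}$.

*Step 4: the limit.* Insert (A.5) into (A.13), and use (A.15) for $h\le n^{1/10}$. The resulting errors sum to $o((q\sqrt n)^{-(m+1)/2})$. If $m=1$ there are no further terms, because $k_{\max}/q=n^{0.06+o(1)}$. If $m\ge2$, the further terms are also $o((q\sqrt n)^{-(m+1)/2})$, because $\sum_hh^{-(m+1)/2}$ converges.

Hence, uniformly in $y=x+O(1/T)$ and along the chosen $n$,
$$(q\sqrt n)^{(m+1)/2}A_n(y)\longrightarrow2c(x)\sum_{h\ge1}\frac{\cos\big(2\pi h\vartheta-(m+1)\pi/4\big)}{h^{(m+1)/2}}.$$
Here we used that the series converges locally uniformly on $(0,1)$. It is a nonzero Fourier series, so we may fix $\vartheta$ at which its sum does not vanish.

The same limit holds for $A_n^T$. Since $q\sqrt n=O(n^{3/4})$, this term has absolute value at least a constant times $n^{-\gamma_m}$. For $m\le4$, all other contributions to $\Delta_n$ in (A.10) or (A.11) are $o(n^{-\gamma_m})$. $\square$

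### A.6 Proof of Corollary 1

The first assertion follows from Theorems 1 and 2, since $\gamma_4=15/8<2<\gamma_5$. Relations (A.10) and (A.11) also hold with $y_n=x$. For $m\ge2$ we have $\gamma_m>1$, so Lemmas A.1 and A.3(i) give the stated expansion. For $m=1$, the proofs of both theorems apply unchanged. $\square$

## B Proof of the Theorem in Section 4

**Proof of Theorem 3.** Lemma A.3(i) and (A.10) give $\sup_{x\in J}|\Delta_n|\prec n^{-(1+1/\iota(\mu))/2}$.

For the lower bound, let $\kappa=2$ or $2<\kappa<\iota(\mu)$. There are infinitely many reduced fractions for which $d=a/q-\mu$ satisfies $0<|d|\le q^{-\kappa}$. After replacing $M$ by $1-M$ if necessary, we may assume that $d>0$ for infinitely many of them.

Fix $x_0$ in the interior of $J$, and take $n=\lceil\sigma^2x_0/(4w_1d^2)\rceil$. Then $q=O(n^{1/(2\kappa)})$. Define $f$ as in Step 3 above. By (A.14), there is $y_0=x_0+O(1/(q\sqrt n))$ for which $f_0:=f(y_0,nw_1)$ is an integer. For $|N-nw_1|\le\sqrt n$, (A.14) gives $\partial_Nf(y_0,N)=O(q/n)$, and hence
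$$f(y_0,N)=f_0+O(q/\sqrt n).$$

At least $c\sqrt n/q$ integers $N$ in this window satisfy $aN+f_0\equiv0\pmod q$. For each of them, $S=(aN+f_0)/q$ is an integer with $S-s(\sqrt{y_0},N)=O(n^{-1/2})$. Since $\partial_rs\asymp\sqrt n$, the pair $(S,N)$ gives $\Lambda=y_0+O(1/n)$. By Stirling's formula, each such pair has probability at least $c/n$. Therefore
$$\mathbb P\{|\Lambda-y_0|\le C/n\}\ge\frac{c'}{q\sqrt n}\ge c''\,n^{-(1+1/\kappa)/2}.$$

A function with a bounded Lipschitz constant changes by only $O(1/n)$ between $y_0-2C/n$ and $y_0+2C/n$. At one of these two points, it must therefore differ from the distribution function of $\ell_{EL}(\boldsymbol\epsilon^*)$ by at least a constant times $n^{-(1+1/\kappa)/2}$.

Taking $\kappa=2$ proves the second assertion. Taking $H_n(y)=F_1(y/(1+B/n))$, and letting $\kappa\uparrow\iota(\mu)$ when $\iota(\mu)>2$, proves the first. $\square$
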